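\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\DM}{\ensuremath{\mathtt{DM}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\operatorname{bp}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\fav}{\operatorname{fav}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title[Almost Stable Secretaries]{Almost Stable Secretaries:\\
Arbitrary Preferences in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Applicants arrive in uniformly random order, and each must be irrevocably
assigned to one of $n$ positions or turned away. Every applicant and every
position has its own arbitrary ranking of the other side. The decision maker
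knows the number $N \ge n$ of applicants, but sees the rankings only as far as
they concern those who have already arrived. We give a polynomial time
randomized algorithm that fills all positions and leaves $O(n^{5/3}\log N)$
blocking pairs in expectation, and we prove that every online algorithm leaves
$\Omega(n^{5/3})$ in expectation on some instance. Thus, in a balanced market
($N=n$), only a vanishing fraction of the pairs need to block, and the optimal
exponent is $5/3$. This is strictly between the two known exponents: $2$ for
an adversarial order, and $3/2$ for a random order with one common ranking on
each side.
\end{abstract}

\maketitle

\section{Introduction}

In the \emph{secretary problem}, an employer meets applicants in random order
and must accept or reject each of them on the spot (see \cite{F89} for its
history). Babichenko, Emek, Feldman, Patt-Shamir, Peretz, and Smorodinsky
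\cite{BEFPPS19} extended the problem to $n$ different positions and proposed
to judge the outcome by the stability notion of Gale and Shapley \cite{GS62}.
An applicant and a position \emph{block} a matching if each would leave its
assigned partner for the other. In the model of \cite{BEFPPS19}, all positions
agree on the ranking of the applicants and vice versa. There, a constant
fraction of either side can be kept out of all blocking pairs, but the
expected number of matched pairs with both members so protected is
$O(\sqrt n)$. Exact stability is therefore out of reach.

This leaves a basic question. How close to stable can an online matching be
when the preferences are as general as those of Gale and Shapley? A standard
measure of instability is the number of blocking pairs \cite{EH08}, and a
matching in an $n \times n$ market is almost stable if this number is
$o(n^2)$. Khuller, Mitchell, and Vazirani \cite{KMV94} showed that under an
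adversarial arrival order, $\Omega(n^2)$ blocking pairs are unavoidable. Under
a random order and common rankings, blocking pairs are the inversions of a
permutation, and Assadi, Balkanski, and Paes Leme \cite{ABP19} found that the
optimum is $\Theta(n^{3/2})$. For a random order and arbitrary preferences, we
are not aware of any earlier $o(n^2)$ bound.

Common rankings simplify the problem considerably. They make the stable
matching unique, and an applicant's place in it can be estimated from his rank
among his predecessors. With arbitrary preferences, his stable partners depend
on the entire market, and a few late arrivals can move almost everyone far up
or down their lists. Moreover, there are $n$ different rankings of the
applicants, and an almost stable algorithm has to start making good decisions
after seeing only $o(n)$ of the applicants.

We show that almost stable matchings can nevertheless be found online for all
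preferences, and we determine the optimal exponent.

\subsection{The Model.}
Following \cite{BEFPPS19}, we call the positions \emph{girls}, the applicants
\emph{boys}, and the decision maker \DM{}. There is a set $G$ of $n$ girls and
a set $B$ of $N \ge \max\{n,2\}$ boys. The instance is \emph{balanced} if
$N=n$. Each boy $b$ has a strict total order $\succ_b$ over $G$, and each girl
$g$ has a strict total order $\succ_g$ over $B$. Everyone ranks $\bot$, which
stands for being unmatched, last. We write $\rk_g(b) \in \{1,\dots,N\}$ for
the position of $b$ in $\succ_g$, with $1$ the best.

Initially \DM{} knows only $G$ and $N$. After the preferences are fixed, the
boys arrive in a uniformly random order $\pi(1),\dots,\pi(N)$. At time $t$,
\DM{} learns the order $\succ_{\pi(t)}$ and, for every girl, the rank she
gives to $\pi(t)$ among $\pi(1),\dots,\pi(t)$. It then irrevocably matches
$\pi(t)$ to a free girl or leaves him unmatched. \DM{} may randomize. As in
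\cite{BEFPPS19}, an algorithm is \emph{conservative} if it always outputs a
matching of maximum size, which here means that every girl is matched.

Let $\mu(z)$ be the partner of individual $z$ in the final matching $\mu$. The
pair $(b,g)$ is \emph{blocking} if $g \succ_b \mu(b)$ and $b \succ_g \mu(g)$.
\DM{} wishes to minimize the expectation of the number $\bp(\mu)$ of blocking
pairs. The offline optimum is always zero \cite{GS62}.

\subsection{Our Contribution.}
Our main result is a conservative polynomial time algorithm with
$\E[\bp(\mu)] = O(n^{5/3}\log N)$ on every instance
(Theorem~\ref{thm:upper}). We complement it with a lower bound of
$\Omega(n^{5/3})$ for all algorithms and all $N \ge n$
(Theorem~\ref{thm:lower}). Table~\ref{table:results} places these bounds among
the known ones. We do not know whether the logarithmic factor is needed. The
upper bound on the number of blocking pairs extends to ties and incomplete
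lists (Observation~\ref{obs:padding}).

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
arrival order & common rankings & arbitrary preferences \\ \hline
adversarial & $\Theta(n^2)$ \cite{ABP19} & $\Theta(n^2)$ \cite{KMV94} \\ \hline
uniform random & $\Theta(n^{3/2})$ \cite{ABP19}
 & $O(n^{5/3}\log n)$ (Theorem~\ref{thm:upper}) \\
 & & $\Omega(n^{5/3})$ (Theorem~\ref{thm:lower}) \\ \hline
\end{tabular}
\end{center}
\caption{\label{table:results}The optimal expected number of blocking pairs in
worst case balanced instances. The cited bounds concern algorithms that match
everyone. Theorem~\ref{thm:lower} holds without this restriction.}
\end{table}

The two theorems also show how far the matched pairs criterion of
\cite{BEFPPS19} must be relaxed before almost all pairs can meet it. Suppose
that every individual in a balanced market tolerates $\lambda$ blocking pairs.
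Then a $1-o(1)$ fraction of the matched pairs can be satisfied if
$\lambda = \omega(n^{2/3}\log n)$, and this cannot be guaranteed if
$\lambda = o(n^{2/3})$ (Corollary~\ref{cor:tolerance}).

In a balanced market, our algorithm observes about $n^{2/3}\log n$ boys and
then sets, once and for all, an admission cutoff for every girl. It thus fits
$n$ parameters to far fewer than $n$ observations. What makes this possible is
the way in which demand is measured. Each sampled boy spreads his demand over
the girls whose cutoffs he passes, with a \emph{heavy tail}: roughly a $K/r$
fraction of it lies beyond his $r$th option, where $K \approx n^{2/3}$. The
tail creates few blocking pairs, and it leaves enough slack at every scale to
reroute the sampling errors (Lemma~\ref{lem:hall}).

The lower bound uses two markets that look alike during the first
$\Theta(n^{2/3})$ arrivals. A matching with few blocking pairs must favor the
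girls in one of them and the boys in the other.

\subsection{Related Work.}
The closest papers are \cite{BEFPPS19,ABP19,KMV94}, discussed above. The last
of these also shows that the first come, first served rule leaves
$O(n\log n)$ blocking pairs on average when the preferences themselves are
uniformly random. For $n=1$, our problem is the expected rank version of the
secretary problem \cite{CMRS64}. Online stable matching has also been studied
with advice \cite{M14} and with reassignments \cite{BEY22}. The distributed
algorithms for almost stable matchings in \cite{OR15,CC26} have all
participants present from the start.

Azevedo and Leshno \cite{AL16} describe stable matchings by market clearing
cutoffs and study their convergence when the number of colleges is fixed.
Schwartz and Song \cite{SS21} allow many colleges but require their
preferences to be strongly correlated. We make neither assumption. Learning
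prices from an initial sample is a familiar method in online allocation
\cite{DH09}. In online linear programming, updating the prices improves the
error from a cube root to a square root \cite{AWY14}. Our bounds show that in
balanced markets, updating the cutoffs gains at most a logarithmic factor in
the worst case.

Several of our tools are borrowed. The assignment rule in
Lemma~\ref{lem:online} adapts the Fair-Bias algorithm of Gupta, Guruganesh,
Peng, and Wajc \cite{GGPW19}, which keeps the set of free positions uniformly
random. We replace its known distribution by the past arrivals, in the manner
of Kesselheim, Radke, T\"onnis, and V\"ocking \cite{KRTV13}. The proof of
Lemma~\ref{lem:hall} combines chaining \cite{D67}, a negative quadratic offset
\cite{LRS15}, and the representation of a function as an average of simple
random functions \cite{SFBL98}. The lower bound uses cyclic preferences like
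those in \cite{GS62}. That a small imbalance can decide which side is favored
is the theme of \cite{AKL17}.

\section{General Transformations}
\label{sec:transformations}

This section reduces the online problem to an offline question about
fractional matchings. Throughout, $u^+=\max\{u,0\}$, and a set given as an
argument of a nonnegative function denotes summation over the set. We first
record that strict and complete preferences are the hardest case. The proof is
in Appendix~\ref{app:missing}.

\begin{observation} \label{obs:padding}
Suppose that some algorithm leaves at most $\beta$ blocking pairs in
expectation on every instance with $n$ girls and $N$ boys. Then the same
guarantee is attainable with $n$ girls and any known number $N' \le N$ of
boys. This holds even with ties and incomplete lists, where only mutually
acceptable pairs may be matched or block, and blocking requires strict
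preference on both sides.
\end{observation}

A \emph{cutoff vector} is an element $c$ of $(B\cup\{\bot\})^G$. Boy $b$
\emph{qualifies} for girl $g$ if $b \succ_g c_g$. Girl $g$ is \emph{open} if
$c_g=\bot$, in which case all boys qualify for her. For
$a \in G_\bot = G\cup\{\bot\}$, let
\[
r_c(b,a) = |\{ g \in G : g \succ_b a \text{ and $b$ qualifies for $g$} \}| .
\]
Note that $r_c(b,a) \le r_c(b,\bot) \le n$.

A \emph{fractional matching} is a nonnegative function $x$ on $B\times G$ with
$x(b,G)\le 1$ and $x(B,g)\le 1$ for all $b$ and $g$. We put $|x|=x(B,G)$ and
$x(b,\bot)=1-x(b,G)$. We say that $x$ is \emph{$\theta$-spread} if
$x(b,g)\le\theta$ on $B\times G$, and that $x$ \emph{respects} $c$ if
$x(b,g)>0$ only when $b$ qualifies for $g$. For $x$ that respects $c$, define
\[
\cost_c(x) = \sum_{b\in B}\sum_{a\in G_\bot} x(b,a)\, r_c(b,a) + 8n\,(n-|x|) .
\]
Let $v(b,g)=8n+r_c(b,\bot)-r_c(b,g)$ if $b$ qualifies for $g$, and $v(b,g)=0$
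otherwise. Writing $\langle v,x\rangle$ for the sum of $v(b,g)x(b,g)$ over
$B\times G$, we have
\begin{equation} \label{eq:value}
\cost_c(x) = \cost_c(0) - \langle v,x\rangle
\qquad\text{and}\qquad 0 \le v \le 9n .
\end{equation}
The point of fixing cutoffs is that they bound the number of blocking pairs by
a linear function of the matching.

\begin{lemma} \label{lem:linear}
Let $c$ be a cutoff vector and $\mu$ a matching that covers $G$. Let $X$ be
the set of girls whose partners do not qualify for them. Then
\[
\bp(\mu) \le \cost_c(0) - \langle v,\mu\rangle
 + \sum_{g\in X} \bigl(\rk_g(\mu(g))-8n\bigr)^+ .
\]
\end{lemma}
\begin{proof}
Let $(b,g)$ be a blocking pair. If $b$ qualifies for $g$, then the pair is
counted by $r_c(b,\mu(b))$. Otherwise $\mu(g)$, whom $g$ ranks below $b$, does
not qualify for her either, so $g \in X$. Hence
\[
\bp(\mu) \le \sum_{b\in B} r_c(b,\mu(b)) + \sum_{g\in X}\rk_g(\mu(g)) .
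\]
Obtain $\mu'$ from $\mu$ by unmatching the girls in $X$. Then $\mu'$ respects
$c$ and $\cost_c(\mu') \ge \sum_b r_c(b,\mu(b)) + 8n|X|$. Now apply
\eqref{eq:value} to $\mu'$ and use
$\langle v,\mu'\rangle=\langle v,\mu\rangle$.
\end{proof}

Fix an integer $1\le\tau\le N/2$ and put $\varepsilon=\tau/N$. The
\emph{sample} is the set $S$ of the first $\tau$ boys to arrive. The next
lemma shows that \DM{} can compete with any well spread fractional matching,
without knowing it.

\begin{lemma} \label{lem:online}
Suppose that \DM{} computes from the sample a cutoff vector
$c \in (S\cup\{\bot\})^G$. Suppose also that for every $S$ there is a
$\theta$-spread fractional matching $x$ that respects $c$ and has $x(S,G)=0$.
Then there is a conservative algorithm, which uses $c$ but not $x$ and runs in
polynomial time given $c$, such that
\[
\E[\bp(\mu)] \le \E[\cost_c(x)] + 9n^2\bigl(\varepsilon+4\sqrt\theta\bigr)
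 + 12n(1+\ln N) .
\]
\end{lemma}

We need two elementary estimates, proved in Appendix~\ref{app:missing}.

\begin{observation} \label{obs:moments}
Let $Y\ge0$ be a random variable with mean $m$ and variance at most
$\kappa m$, where $\kappa \ge 0$. Then
\emph{(i)} $\E(Y-2m)^+\le\kappa/4$, and
\emph{(ii)} if $m\le1$, then $\E(Y-1)^+\le m\sqrt\kappa$.
\end{observation}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
\emph{The algorithm.}
Add $N-n$ \emph{dummies} to the girls, and call both girls and dummies
\emph{slots}. Every boy will receive his own slot, and receiving a dummy means
staying unmatched. The algorithm is therefore conservative. The boys in $S$
receive $\tau$ slots chosen in advance, dummies first. This uses up
$(\tau-N+n)^+\le\varepsilon n$ girls, and none unless $N<2n$. There remain
$M=N-\tau\ge N/2$ boys and $M$ slots.

For $t=1,\dots,M$, let $b_t=\pi(\tau+t)$ and $B_t=\{b_1,\dots,b_t\}$. Let
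$F_t$ be the set of slots that are free when $b_t$ arrives, and write
$s=M-t+1$ for its size. \DM{} builds a probability distribution $y_t$ on
$B_t\times F_t$, in which each boy has mass $1/t$ and each slot has mass
$1/s$, in three steps.
\begin{enumerate}
\item Maximize $\langle v,y\rangle$ over all $y\ge0$ that are supported on
qualifying boy--girl pairs in $B_t\times F_t$ and give mass at most $1/t$ to
each boy and at most $1/s$ to each girl.
\item Go over the girls in $F_t$ in a fixed order. Raise the mass of each to
$1/s$, always drawing on her favorite boy in $B_t$ whose mass is still below
$1/t$.
\item Divide the missing mass of each boy equally among the dummies in $F_t$.
\end{enumerate}
Boy $b_t$ then receives slot $a$ with probability $t\,y_t(b_t,a)$.

Since the cutoffs lie in $S\cup\{\bot\}$, \DM{} knows $v(b,\cdot)$ as soon as
$b$ arrives. Ties in the linear program are broken deterministically, with
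$B_t$ listed in the preference order of one fixed girl. Hence $y_t$ depends
only on the sets $S$, $B_t$, and $F_t$, and not on the order in which the boys
of $B_t$ arrived.

\emph{An invariant.}
Condition on $S$. We claim that $B_t$ and $F_t$ are independent uniformly
random subsets, of sizes $t$ and $s$, of the $M$ remaining boys and slots, and
that given these sets, the pair formed at step $t$ has distribution $y_t$.

Suppose that $B_{t-1}$ and $F_t$ are independent and uniform, as they are for
$t=1$. Given the past, $b_t$ is uniform among the boys who have not arrived.
So $F_t$ is independent of $(B_t,b_t)$, and given $(B_t,F_t)$, the boy $b_t$
is uniform in $B_t$. The pair formed at step $t$ thus has distribution $y_t$.
In particular its slot is uniform in $F_t$. Hence $B_t$ and $F_{t+1}$ are
independent and uniform, which completes the induction.

\emph{The value.}
We still condition on $S$. Obtain $x'$ from $x$ by deleting the girls who were
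given to the sample, so that
$\langle v,x'\rangle\ge\langle v,x\rangle-9\varepsilon n^2$. Extend $x'$ by
zero to the dummies. Let $z=\frac{M}{ts}x'$ on $B_t\times F_t$ and $z=0$
elsewhere. By the invariant, $\E\langle v,z\rangle=\langle v,x'\rangle/M$.
Scaling down first the overfull boys and then the overfull girls makes $z$
feasible for step~(1), and removes a total mass of at most
\begin{equation} \label{eq:excess}
\frac1t\sum_{b\in B_t}\Bigl(\frac Ms\, x'(b,F_t)-1\Bigr)^+
+\frac1s\sum_{a\in F_t}\Bigl(\frac Mt\, x'(B_t,a)-1\Bigr)^+ .
\end{equation}
For fixed $b$, the variable $\frac Ms x'(b,F_t)$ has mean $x'(b,G)\le1$. The
events $a\in F_t$ are pairwise negatively correlated, so its variance is at
most $\frac Ms\sum_g x'(b,g)^2\le\frac{M\theta}{s}x'(b,G)$. By
Observation~\ref{obs:moments}(ii) and the independence of $B_t$ and $F_t$, the
first term of \eqref{eq:excess} has expectation at most
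$\frac{|x'|}{M}\sqrt{M\theta/s}$. Likewise, the second has expectation at most
$\frac{|x'|}{M}\sqrt{M\theta/t}$. Each removed unit of mass is worth at most
$9n$, and steps (2) and (3) do not decrease the value. Summing over $t$, with
$|x'|\le n$ and $\sum_{t\le M}t^{-1/2}\le2\sqrt M$, gives
\begin{equation} \label{eq:gain}
\E[\langle v,\mu\rangle \mid S] \ge
\langle v,x\rangle - 9n^2\bigl(\varepsilon+4\sqrt\theta\bigr) .
\end{equation}

\emph{The ranks.}
It remains to bound the last sum in Lemma~\ref{lem:linear}. Girls given to the
sample contribute nothing, since they exist only if $N<2n$. We now drop the
conditioning on $S$. Then $B_t$ is a uniformly random $t$-subset of $B$, and
it is still independent of $F_t$.

Fix $t$ and a girl $g$, and condition on $g\in F_t$. Let $k$ be the number of
girls in $F_t$. A boy who does not qualify for $g$ can share mass with her
only through step~(2). If that step uses her $i$th favorite boy in $B_t$, then
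the $i-1$ better ones are already exhausted by girls, so $(i-1)/t<k/s$. Thus
$i\le i^*=\lceil kt/s\rceil\le t$. Let $Q$ be the rank, in all of $B$, of her
$i^*$th favorite boy in $B_t$.

Given $k$, the variable $Q$ is the $i^*$th smallest element of a random
$t$-subset of $\{1,\dots,N\}$. Its mean and variance are
\[
m=\frac{i^*(N+1)}{t+1}\le\frac{kN}{s}+\frac Nt
\qquad\text{and}\qquad
m\,\frac{(t-i^*+1)(N-t)}{(t+1)(t+2)}\le m\,\frac Nt .
\]
The variable $k-1$ is hypergeometric, with mean at most $ns/M$ and variance at
most its mean. Observation~\ref{obs:moments}(i) yields
$\E(Q-2m)^+\le N/(4t)$ and $\E(k-1-2ns/M)^+\le1/4$. Since $4nN/M\le8n$,
\[
Q-8n \le (Q-2m)^+ + \frac{2N}{t}
 + \frac{2N}{s}\Bigl(1+\bigl(k-1-2ns/M\bigr)^+\Bigr) ,
\]
and therefore $\E[(Q-8n)^+\mid g\in F_t]\le 3N(1/t+1/s)$.

Girl $g$ is in $F_t$ with probability $s/M$, and then has mass $1/s$. Her
expected contribution to the sum is thus at most
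\[
\frac1M\sum_{t=1}^M 3N\Bigl(\frac1t+\frac1{M-t+1}\Bigr) \le 12(1+\ln N) .
\]
Together with Lemma~\ref{lem:linear}, \eqref{eq:value}, and \eqref{eq:gain},
this proves the lemma.
\end{proof}

\section{The Upper Bound}
\label{sec:upper}

\begin{theorem} \label{thm:upper}
There is a conservative polynomial time randomized algorithm that, on every
instance with $n$ girls and $N\ge\max\{n,2\}$ boys arriving in uniformly
random order, leaves $O(n^{5/3}\log N)$ blocking pairs in expectation.
\end{theorem}

By Lemma~\ref{lem:online}, we need cutoffs that are computed from the sample
and are respected by a cheap, well spread fractional matching of the other
boys. Lemma~\ref{lem:cutoffs} constructs the cutoffs, Lemma~\ref{lem:hall}
passes from the sample to the whole market, and Lemma~\ref{lem:fractional}
produces the fractional matching.

\subsection{Clearing the Sample}
Fix an integer $1\le K\le n$, and let $J\ge1$ be the least integer with
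$2^JK>n$. Note that $JK\le2^{J-1}K\le n$. Define
\[
p_j=\frac{1}{2^jK},\quad \delta_j=2^{-j-1}\quad(0\le j<J),
\qquad p_J=0,\quad \delta_J=2^{-J} .
\]
Then $\sum_j\delta_j=1$, and $np_j\ge1$ for $j<J$. Let $R_j\subseteq G$
contain each girl independently with probability $p_j$. The sets
$R_0,\dots,R_J$ are independent of each other and of the arrival order. They
serve only for definitions and analysis.

For $R\subseteq G$, let $\fav_c(b,R)$ be the favorite of $b$ among the girls
in $R$ for whom he qualifies, or $\bot$ if there is none. The \emph{smoothed
demand} of $b$ is the probability distribution
\[
q_c(b,a)=\sum_{j=0}^{J}\delta_j\Pr\bigl(\fav_c(b,R_j)=a\bigr),
\qquad a\in G_\bot .
\]
Explicitly, $q_c(b,g)=0$ if $b$ does not qualify for $g$, and otherwise
\begin{equation} \label{eq:q}
q_c(b,g)=\sum_{j<J}\delta_j\,p_j(1-p_j)^{r_c(b,g)} \le \frac1K .
\end{equation}
Smoothing is cheap, in the following sense.

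\begin{observation} \label{obs:cheap}
For all $c$ and $b$,
\[
\sum_{a\in G_\bot}q_c(b,a)\,r_c(b,a)\le 8JK\,q_c(b,G) .
\]
\end{observation}
\begin{proof}
Let $\ell=r_c(b,\bot)$. For $j<J$, the variable $r_c(b,\fav_c(b,R_j))$ is a
truncated geometric variable with mean at most $1/p_j$. So the left side is at
most $\sum_{j<J}\delta_j/p_j+\delta_Jn\le JK/2+K\le2JK$. It is also at most
$\ell$, hence at most $2JK\min\{1,\ell/K\}$. On the other hand, the term $j=0$
alone gives
$q_c(b,G)\ge\frac12(1-e^{-\ell/K})\ge\frac14\min\{1,\ell/K\}$.
\end{proof}

The \emph{estimated demand} for $a\in G_\bot$ is
$d_c(a)=q_c(S,a)/\varepsilon$. Note that $d_c(G_\bot)=N$. By \eqref{eq:q}, one
boy contributes at most
\[
\gamma=\frac1{\varepsilon K}
\]
to the estimated demand for a girl.

\begin{lemma} \label{lem:cutoffs}
From the sample, \DM{} can compute in polynomial time a cutoff vector
$c\in(S\cup\{\bot\})^G$ such that $d_c(g)\le1$ for every girl $g$, and
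$d_c(g)\ge1-\gamma$ for every girl $g$ who is not open.
\end{lemma}
\begin{proof}
We use a form of girl-proposing deferred acceptance. Initially $c_g$ is the
favorite boy of $g$ in $S$. No boy in $S$ qualifies for anyone, so $d_c(g)=0$
for all $g$. As long as some girl $g$ is not open and has $d_c(g)<1-\gamma$,
take the first such girl and move $c_g$ one step down in her order over
$S\cup\{\bot\}$.

Such a step makes exactly one more boy $b\in S$ qualify for $g$, and the
demands of the other boys in $S$ do not change. So $d_c(g)$ grows by at most
$\gamma$. For $g'\ne g$, the number $r_c(b,g')$ does not decrease, so by
\eqref{eq:q} the value $d_c(g')$ does not increase. Hence the estimated demand
for each girl remains at most $1$. The process stops after at most $n\tau$
steps.
\end{proof}

\subsection{From the Sample to the Market}
The estimated demand for a single girl may have an error of order
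$\sqrt\gamma$, and we cannot afford to lose that much per girl. We prove
instead an approximate Hall condition, whose error per girl is $\gamma$ up to
logarithmic factors. For $f\in[0,1]$, let
$\psi(f)=f+\frac12\min\{f,1-f\}$, and define
\[
\Delta=\max_{c,\,A}\Bigl[\,d_c(A)-\sum_{b\in B}\psi\bigl(q_c(b,A)\bigr)\Bigr] .
\]
The maximum is over \emph{all} cutoff vectors $c\in(B\cup\{\bot\})^G$ and all
$A\subseteq G_\bot$. Thus $\Delta$ is a function of $S$, and the choice
$A=\emptyset$ shows that $\Delta\ge0$.

\begin{lemma} \label{lem:hall}
$\E[\Delta]\le48\,J\gamma n\ln(2N+2)$.
\end{lemma}
\begin{proof}
Write $\avg_S$ and $\avg_B$ for averages over $S$ and $B$. For
$\phi\colon B\to[-1,1]$ and $0<\eta\le1$, let
\[
Z_\eta(\phi)=\avg_S\phi-\avg_B\phi-\eta\avg_B\phi^2 .
\]
We first show that every finite family $\Phi$ of such functions, chosen
independently of $S$, satisfies
\begin{equation} \label{eq:maximal}
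\E_S\Bigl[\max_{\phi\in\Phi}Z_\eta(\phi)\Bigr]\le\frac{\ln|\Phi|}{\eta\tau} .
\end{equation}
By Maclaurin's inequality, the expected product of $\tau$ nonnegative numbers
drawn from a list without replacement is at most the $\tau$th power of the
mean of the list. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_S\prod_{b\in S}e^{\eta\phi(b)}\le\bigl(\avg_Be^{\eta\phi}\bigr)^\tau
\le\exp\bigl(\tau\eta\avg_B\phi+\tau\eta^2\avg_B\phi^2\bigr) .
\]
That is, $\E_S\exp(\eta\tau Z_\eta(\phi))\le1$. Summing over $\Phi$ and using
Jensen's inequality gives \eqref{eq:maximal}.

Now fix $c$ and $A$, and let $f(b)=q_c(b,A)$. Let $h_j(b)$ be the indicator of
$\fav_c(b,R_j)\in A$. Then $f=\E_R\sum_j\delta_jh_j$, where $\E_R$ is the
expectation over $R_0,\dots,R_J$. For $j<J$, put
\[
\phi_j=(\delta_0+\dots+\delta_j)(h_j-h_{j+1})
\qquad\text{and}\qquad \eta_j=\delta_j/8 .
\]
Summation by parts gives $\sum_{j\le J}\delta_jh_j=h_J+\sum_{j<J}\phi_j$.
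Since $R_J=\emptyset$, the function $h_J$ is constant, and so
\begin{equation} \label{eq:chain}
\avg_Sf-\avg_Bf=\E_R\sum_{j<J}\bigl(\avg_S\phi_j-\avg_B\phi_j\bigr) .
\end{equation}

The slack in $\psi$ pays for the second moments of all the $\phi_j$. Indeed,
$\phi_j^2\le|h_j-h_{j+1}|\le h_j+h_{j+1}$ and $\eta_j\le\delta_{j+1}/4$, so
pointwise on $B$,
\[
\sum_{j<J}\eta_j\phi_j^2\le\frac12\sum_{j\le J}\delta_jh_j .
\]
The same argument applies with $1-h_j$ in place of $h_j$. Taking expectations
in both bounds, we get
\begin{equation} \label{eq:slack}
\E_R\sum_{j<J}\eta_j\phi_j^2\le\tfrac12\min\{f,1-f\}=\psi(f)-f .
\end{equation}
By \eqref{eq:chain} and \eqref{eq:slack},
\begin{equation} \label{eq:offset}
\frac1N\Bigl[d_c(A)-\sum_{b\in B}\psi(f(b))\Bigr]
=\avg_Sf-\avg_B\psi(f)\le\E_R\sum_{j<J}Z_{\eta_j}(\phi_j) .
\end{equation}

For fixed $R_0,\dots,R_J$, let $\Phi_j$ be the family of all functions
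$\phi_j$ that arise as $c$ and $A$ vary. This family does not depend on $S$. A
member of it is determined by whether $\bot\in A$ and, for each
$g\in R_j\cup R_{j+1}$, by $c_g$ and by whether $g\in A$. Therefore
$|\Phi_j|\le2(2N+2)^{|R_j|+|R_{j+1}|}$, and as $np_j\ge1$,
\[
\E_R\ln|\Phi_j|\le3np_j\ln(2N+2) .
\]
In \eqref{eq:offset}, replace each $Z_{\eta_j}(\phi_j)$ by its maximum over
$\Phi_j$. The resulting bound is the same for all $c$ and $A$, so it bounds
$\Delta/N$. Take the expectation over $S$, exchange it with $\E_R$, and apply
\eqref{eq:maximal}. Since $p_j/\eta_j=16/K$ for every $j<J$,
\[
\E[\Delta]\le N\sum_{j<J}\frac{3np_j\ln(2N+2)}{\eta_j\tau}
=\frac{48\,Jn\ln(2N+2)}{\varepsilon K} . \qedhere
\]
\end{proof}

\begin{lemma} \label{lem:fractional}
Fix $S$ and let $c$ be given by Lemma~\ref{lem:cutoffs}. There is a
$(3/K)$-spread fractional matching $x$ that respects $c$, has $x(S,G)=0$, and
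satisfies
\[
\cost_c(x)=O\bigl(JKn+n\Delta+(\gamma+\varepsilon)n^2\bigr) .
\]
\end{lemma}
\begin{proof}
We omit the subscript $c$. Consider the network with an arc of capacity $1$
from the source to each $b\in B$, an arc of capacity $2q(b,a)$ from $b$ to
each $a\in G_\bot$, and an arc of capacity $d(a)$ from $a$ to the sink. Take
any cut, and let $A$ be the part of $G_\bot$ on its sink side. Since
$\min\{1,2f\}\ge\psi(f)$, the capacity of the cut is at least
\[
N-d(A)+\sum_{b\in B}\min\{1,2q(b,A)\}\ge N-\Delta .
\]
So there is a flow $y$, viewed as a function on $B\times G_\bot$, of value at
least $N-\Delta$. It leaves unused a total capacity of at most $\Delta$ on the
source arcs, and likewise on the sink arcs.

To bound its cost, take $A=\{\bot\}$ in the definition of $\Delta$. Since
$\psi(f)\le1-(1-f)/2$,
\[
N-n\le d(\bot)\le N-\tfrac12\,q(B,G)+\Delta .
\]
Hence $q(B,G)\le2(n+\Delta)$. As $y\le2q$, Observation~\ref{obs:cheap} gives
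\begin{equation} \label{eq:flowcost}
\sum_{b\in B}\sum_{a\in G_\bot}y(b,a)\,r(b,a)\le32JK(n+\Delta) .
\end{equation}

The open girls may be far from full, and we fill them with flow that was sent
to $\bot$. Let $U$ be the set of open girls and $u=\sum_{g\in U}(1-d(g))$. By
Lemma~\ref{lem:cutoffs},
\[
(1-\gamma)n\le d(G)+u\le n ,
\]
and in particular $u\le N-d(G)=d(\bot)$. Put $\rho=u/(d(\bot)+K)\le1$, and
define
\[
\tilde x(b,g)=
\begin{cases}
y(b,g)+y(b,\bot)\,\dfrac{1-d(g)}{d(\bot)+K} & \text{if } g\in U,\\[2mm]
y(b,g) & \text{if } g\in G\setminus U .
\end{cases}
\]
Every boy has $\tilde x(b,G)=y(b,G)+\rho\,y(b,\bot)\le1$. Every girl has
$\tilde x(B,g)\le1$, because $y(B,a)\le d(a)$ for all $a \in G_\bot$. So
$\tilde x$ is a fractional matching. It respects $c$, and it is $(3/K)$-spread
by \eqref{eq:q}. Its size is
\[
|\tilde x|=y(B,G)+\rho\,y(B,\bot)\ge d(G)+\rho\,d(\bot)-\Delta
\ge(1-\gamma)n-K-\Delta ,
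\]
where we used $\rho\,d(\bot)=u-\rho K$.

The distribution $\tilde x(b,\cdot)$ on $G_\bot$ arises from $y(b,\cdot)$ by
two changes. Some mass moves from $\bot$ to girls, which does not increase
$r(b,\cdot)$. The unused capacity of $b$ is added to $\bot$, at a cost of at
most $n$ per unit. So \eqref{eq:flowcost} implies
\[
\cost(\tilde x)\le32JK(n+\Delta)+n\Delta+8n(\gamma n+K+\Delta) .
\]
Finally, obtain $x$ from $\tilde x$ by unmatching the boys in $S$. Since
$y(S,a)\le2q(S,a)=2\varepsilon d(a)$, this removes a mass of at most
$2\varepsilon(d(G)+\rho\,d(\bot))\le2\varepsilon n$. By \eqref{eq:value}, the
cost grows by at most $18\varepsilon n^2$. The stated bound follows, as
$JK\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the algorithm of Lemma~\ref{lem:online} with the cutoffs of
Lemma~\ref{lem:cutoffs}. By Lemmas \ref{lem:hall} and \ref{lem:fractional},
\[
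\E[\bp(\mu)]=O\Bigl(JKn+\varepsilon n^2+\frac{n^2}{\sqrt K}+n\log N
+\frac{Jn^2\log N}{\varepsilon K}\Bigr) .
\]
Choose $K=\lceil n^{2/3}\rceil$ and $\tau=\lfloor\varepsilon_0N\rfloor$, where
$\varepsilon_0=\min\{1/2,\,n^{-1/3}\ln N\}$. Since $N\ge\max\{n,2\}$, we have
$\varepsilon_0N\ge1$, so $\varepsilon_0/2\le\varepsilon\le\varepsilon_0$.
Also, $J=O(\log N)$ and $J\le n/K\le n^{1/3}$. The first four terms are
$O(n^{5/3}\log N)$. The last is $O(Jn^{5/3})$ if $\varepsilon_0<1/2$, and
$O(Jn^{4/3}\log N)$ otherwise. In both cases it is $O(n^{5/3}\log N)$.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

An \emph{$(\alpha,\beta)$-block} of a matching consists of at least $\alpha$
individuals from one side and at least $\beta$ from the other, such that all
pairs between the two sets are blocking. In this section $n$ is sufficiently
large, $m=\lfloor n/5\rfloor$, and $D=\lfloor n^{2/3}/16\rfloor$.

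\begin{theorem} \label{thm:lower}
For every randomized algorithm, conservative or not, there is a balanced
instance on which, under a uniformly random arrival order, the output has a
$(D/16,\,n/24)$-block with probability at least $1/8$. Moreover, for every
$N\ge n$, every algorithm leaves $\Omega(n^{5/3})$ blocking pairs in
expectation on some instance with $n$ girls and $N$ boys.
\end{theorem}

We use two balanced instances, $I^+$ and $I^-$. In both, the girls form four
\emph{core} classes $G_0,\dots,G_3$ of size $m$, and the remaining girls form
a class of \emph{fillers}. The boys also form four core classes
$B_0,\dots,B_3$ and a class of fillers. Their core classes have size $m+D$ in
$I^+$ and size $m-D$ in $I^-$. With indices modulo $4$, the preferences of the
core classes are
\begin{align*}
B_i &: \quad G_i\succ G_{i+1}\succ G_{i+2}\succ G_{i+3}\succ\text{fillers},\\
G_i &: \quad B_{i+1}\succ B_{i+2}\succ B_{i+3}\succ B_i\succ\text{fillers}.
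\end{align*}
Fillers rank the opposite classes in some fixed order. Inside each class there
is one fixed order that everyone uses. The core preferences are opposed: if
one core class ranks another in place $\ell$, then it is ranked by that class
in place $5-\ell$.

Call the side with the smaller core classes \emph{short}, and the other side
\emph{long}. The girls are short in $I^+$, and the boys are short in $I^-$. A
core individual of the short side is \emph{misplaced} if it is not matched
into one of its two favorite classes. The next lemma shows that the surplus on
the long side makes even a few misplaced individuals expensive.

\begin{lemma} \label{lem:rigid}
In both instances, every matching with at least $D/4$ misplaced individuals
has a $(D/16,\,n/24)$-block.
\end{lemma}
\begin{proof}
Let $\sigma$ be the size of a short core class, so that a long core class has
size $\sigma+D$. Since $n$ is large, $\sigma\ge n/6$ and $\sigma\ge12D$. Call
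a core individual of the long side \emph{stranded} if it is unmatched or
matched to a filler. There are at least $4D$ stranded individuals, so some
long class $L_1$ contains at least $D$ of them.

Name the long core classes $L_1,\dots,L_4$ and the short ones $T_1,\dots,T_4$
so that $T_k$ has the order
\[
L_k\succ L_{k-1}\succ L_{k-2}\succ L_{k-3}\succ\text{fillers} ,
\]
with indices modulo $4$. To do so, take $L_k=B_{i-k}$ and $T_k=G_{i-k-1}$ in
$I^+$, and $L_k=G_{i-k}$ and $T_k=B_{i-k}$ in $I^-$, with $i$ determined by
$L_1$.

For $1\le k\le4$, call a member of $T_k$ \emph{deprived} if it is not matched
into $L_1\cup\dots\cup L_k$. A deprived individual prefers all of $L_1$ to its
partner, so it blocks with every stranded member of $L_1$. If there are at
least $\sigma/4$ deprived individuals, we have a $(D,\sigma/4)$-block and are
done.

Otherwise, for each $k$, at least $k\sigma-\sigma/4$ members of
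$T_1\cup\dots\cup T_k$ are not deprived. At most $(k-1)(\sigma+D)$ of them are
matched into $L_1\cup\dots\cup L_{k-1}$. The rest must belong to $T_k$ and be
matched into $L_k$. So for every $k$, the number of matched pairs between
$T_k$ and $L_k$ is at least $3\sigma/4-3D\ge\sigma/2$.

Some class $T_k$ contains at least $D/16$ misplaced individuals. They prefer
their second choice, $L_{k-1}$, to their partners. At least $\sigma/2$ members
of $L_{k-1}$ are matched into $T_{k-1}$, which is their fourth choice, whereas
$T_k$ is their third. These two sets form a $(D/16,\,\sigma/2)$-block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P^+$ and $P^-$ be the distributions of the sequence of classes of the
first $D$ boys in $I^+$ and $I^-$. Given the classes of the first $t<D$ boys,
each of the five classes comes next with probability at least $1/6$ in either
instance. The probabilities in the two instances differ by $2D/(n-t)$ for a
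core class and by $8D/(n-t)$ for the fillers. We use the chain rule for
relative entropy and bound each term by the corresponding $\chi^2$-divergence.
For large $n$, this gives
\[
\mathrm{KL}(P^+\,\|\,P^-)\le D\cdot\frac{6\,(4\cdot4+64)D^2}{(n-D)^2}
\le\frac{500D^3}{n^2}<\frac18 .
\]
By Pinsker's inequality, the total variation distance between $P^+$ and $P^-$
is at most $1/4$.

What \DM{} sees during the first $D$ steps is determined by the sequence of
classes and by the relative order of the arrived boys inside each class. Given
the sequence, these orders are uniform and independent in both instances. So
the conditional distribution of the first $D$ decisions, given the sequence,
is the same in $I^+$ and $I^-$.

Call a core boy among the first $D$ arrivals \emph{high} if he is matched into
one of his two favorite classes, and \emph{low} otherwise. Let $E_h$ be the
event that at least $D/4$ boys are high, and $E_l$ the event that at least
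$D/4$ are low. At most a quarter of the boys in $I^-$ are fillers. By Markov's
inequality, with probability at least $1/2$, at least $D/2$ of the first $D$
arrivals are core boys. Hence $\Pr_{I^-}(E_h)+\Pr_{I^-}(E_l)\ge1/2$, and the
bound on the total variation distance gives
\[
\Pr\nolimits_{I^+}(E_h)+\Pr\nolimits_{I^-}(E_l)\ge\frac14 .
\]
One of these two probabilities is at least $1/8$. In $I^-$, every low boy is
misplaced. In $I^+$, the partner of every high boy is misplaced, since she
ranks his class third or fourth. Lemma~\ref{lem:rigid} now yields the first
statement.

On that instance $\E[\bp(\mu)]\ge\frac18\cdot\frac{D}{16}\cdot\frac{n}{24}
=\Omega(n^{5/3})$. The bound for $N>n$ follows from
Observation~\ref{obs:padding} with $N'=n$.
\end{proof}

\section{Nearly Satisfied Matched Pairs}

Call a matched pair \emph{$\lambda$-satisfied} if each of its two members
belongs to at most $\lambda$ blocking pairs. For $\lambda=0$, these are the
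satisfied matched pairs of \cite{BEFPPS19}.

\begin{corollary} \label{cor:tolerance}
Consider balanced instances under a uniformly random arrival order.
\begin{enumerate}
\item[(i)] For every $\lambda>0$, the algorithm of Theorem~\ref{thm:upper}
makes $n-O(n^{5/3}\log n/\lambda)$ matched pairs $\lambda$-satisfied in
expectation.
\item[(ii)] If $n$ is sufficiently large and $\lambda\le n^{2/3}/300$, then
for every algorithm there is an instance on which at most $(1-1/192)n$ matched
pairs are $\lambda$-satisfied in expectation.
\end{enumerate}
\end{corollary}
\begin{proof}
The algorithm of Theorem~\ref{thm:upper} outputs a perfect matching, and at
most $2\bp(\mu)/\lambda$ individuals belong to more than $\lambda$ blocking
pairs. This gives (i). For (ii), note that $D/16>\lambda$. By
Theorem~\ref{thm:lower}, with probability at least $1/8$, at least $n/24$
individuals on one side belong to more than $\lambda$ blocking pairs each.
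\end{proof}

\appendix

\section{Missing Proofs}
\label{app:missing}

\begin{proof}[Proof of Observation~\ref{obs:padding}]
\DM{} inserts $N-N'$ fictitious boys, acceptable to nobody, at uniformly
random places in the sequence. It gives every boy an independent uniform label
in $[0,1]$ when he arrives. It then completes all lists, placing the mutually
acceptable partners first, in their given order, and all other individuals
after them. Whatever this leaves undecided is settled by the labels in the
lists of girls, and by a fixed order over $G$ in the lists of boys.

The labels can be regarded as drawn before the arrival order. So \DM{} is
simulating an instance with strict complete preferences whose $N$ boys arrive
in uniformly random order. It runs the given algorithm and carries out only
the mutually acceptable matches. Suppose that an acceptable pair blocks the
result. Each of its members has a simulated partner who is either strictly
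worse or not mutually acceptable. Hence the pair also blocks the simulated
matching.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:moments}]
We may assume that $m>0$. For $a>0$ and any real $u$, we have
$(u-a)^+\le u^2/(4a)$. Taking $u=Y-m$ and $a=m$ gives (i).

For (ii), if $\kappa\ge1$, then $\E(Y-1)^+\le m\le m\sqrt\kappa$. If
$m\ge1/4$, then
\[
\E(Y-1)^+\le\E(Y-m)^+=\tfrac12\E|Y-m|\le\tfrac12\sqrt{\kappa m}\le m\sqrt\kappa .
\]
If $\kappa<1$ and $m<1/4$, take $u=Y-m$ and $a=1-m$ to get
$\E(Y-1)^+\le\kappa m/3\le m\sqrt\kappa$.
\end{proof}

\end{document}
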